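# Overcorrected Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiased contrastive loss of Chuang et al. is derived for positives sampled independently from the anchor's class. In practice it is run on data augmentations, for which the derivation fails. We ask whether it still learns the representation that true negatives would give. The answer depends sharply on the class prior supplied to the loss. For $K\ge 3$ balanced classes there is an explicit critical prior, strictly larger than the true prior $1/K$. Below it, the debiased loss misses the ideal representation whenever the standard loss does. Above it, the loss recovers that representation from every label-preserving augmentation with a spectral gap $\gamma>0$ within classes. Each class collapses exactly to a point with $\Theta(\log(1/\gamma))$ negatives, and we determine the worst-case number up to an additive constant. The mechanism is the clipping step, which was introduced as a numerical safeguard. We also bound the error of classification from one label per class, a task on which the standard loss can be near chance.

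## 1 Introduction

Contrastive learning trains an encoder $f$ to place a point $x$ near a positive example $x^+$ and far from negative examples $u_1,\dots,u_N$ [3]. Without labels, the negatives come from the whole data distribution, so some of them share the class of $x$. Chuang et al. [4] call this *sampling bias*. They correct it by replacing the average over negatives with

$$
\max\Big\{\frac1{1-\tau}\Big(\frac1N\sum_{i=1}^N e^{f(x)^\top f(u_i)/t}-\frac{\tau}{M}\sum_{j=1}^M e^{f(x)^\top f(v_j)/t}\Big),\ e^{-1/t}\Big\}. \tag{1}
$$

Here $t$ is the temperature, $\tau$ is the class prior, and the $v_j$ are positives. The floor $e^{-1/t}$ keeps the estimate positive.

The subtraction is justified when the $v_j$ are independent samples from the class of $x$. In the implementation they are augmentations of $x$, which may explore a tiny part of that class. The authors point out this discrepancy and leave the effect of the positive distribution to future work. It matters because, with true positives and balanced classes, the standard loss already has the same unconstrained minimizers as the ideal loss with true negatives [2, 9]. In that model, sampling bias moves the minimizer only when the justification of (1) no longer applies.

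This raises the question of whether the implemented loss can move the minimizer back. We show that it can, provided that $\tau$ is *overestimated*. The floor then switches off repulsion once the neighborhood of the anchor holds less than about a $\tau$ fraction of the data. A whole class fits into such a neighborhood, so even very weak augmentations pull the class together.

Our contributions are the following:

- We find the critical prior $\tau_\star$. The debiased loss recovers the ideal representation for all label-preserving augmentations with a positive gap if and only if $\tau\ge\tau_\star$.
- For $\tau>\tau_\star$, we determine up to constant factors the smallest gap at which $N$ negatives guarantee exact class collapse.
- We prove a classification guarantee that tolerates label-changing augmentations, unequal classes and inexact optimization, and we separate the debiased loss from the standard one.

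## 2 Related Work

**Debiased Objectives.** The analysis in [4] follows the latent class model of Arora et al. [1], in which positives are independent given the class. Later corrections for hard negatives [14] and for positive-unlabeled data [16] start from similar mixture decompositions. Clipping at a known lower bound appears in positive-unlabeled learning [10]. We are not aware of an earlier description of the minimizers of the clipped loss under augmentation.

**Optimal Contrastive Representations.** With true positives, convex contrastive losses are minimized by sending balanced classes to the vertices of a regular simplex [2, 7, 9]. Luthra et al. [12] obtain this geometry with augmented positives and true negatives. Wang and Isola [17] show that the standard loss otherwise favors uniform embeddings.

Closest to our work, Lee et al. [11] find the collapse threshold for a mixture of the supervised and self-supervised standard losses. The constant $\gamma_0$ in Lemma 1 corresponds to the large-sample limit of their threshold, which that lemma extends to arbitrary augmentations. Nguyen et al. [13] allow dependent pairs and unequal classes, and compute the best collapsed encoder for convex losses. For dependent pairs, Lemma 1 shows that this encoder need not be a global minimizer. The convexity arguments in these works do not apply to the debiased loss, which is neither convex nor smooth in the similarities.

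**Augmentation Graphs.** HaoChen et al. [8] bound the linear probe error of a quadratic loss by the label-changing probability divided by an eigenvalue of the augmentation graph. Theorem 7 has this form up to a logarithmic factor, for the debiased loss and with one label per class. Wang et al. [18] observe that connected classes collapse if alignment is assumed to be perfect. We give conditions under which minimization forces perfect alignment. Our reading of $\tau$ as a capacity is analogous to the spreading constraints of graph partitioning [6].

## 3 Setup and Sampling Bias under Augmentation

Let $p$ be a distribution on $\mathcal X$ and let $h:\mathcal X\to[K]$ assign latent classes, where $K\ge2$. Write $p_c$ for the distribution of class $c$, and assume that it is not a single atom. A positive pair $(x,x^+)$ has a symmetric law with marginals $p$. Until Section 6, each class has probability $1/K$ and $h(x^+)=h(x)$ almost surely.

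The *gap* of the positive distribution is the largest $\gamma$ such that, for all bounded $\phi$,

$$
\tfrac12\,\mathbb E\big(\phi(x)-\phi(x^+)\big)^2\ \ge\ \gamma\,\mathbb E\operatorname{Var}\big(\phi(x)\mid h(x)\big). \tag{2}
$$

True positives have $\gamma=1$, augmentations that explore a class slowly have small $\gamma$, and always $\gamma\le2$.

An encoder is any measurable map $f$ into the unit sphere of $\mathbb R^d$, with $d\ge K+1$. Put

$$
\beta=1/t,\qquad b=e^{-2\beta},\qquad s(x,y)=f(x)^\top f(y),\qquad k(x,y)=e^{\beta(s(x,y)-1)}\in[b,1].
$$

The negatives $u_i\sim p$ are independent of each other and of everything else. Each pair $(x,v_j)$ has the law of a positive pair. We allow any dependence among the positives, including the implemented choice $M=1$, $v_1=x^+$. Let $\hat k_u$ and $\hat k_v$ be the averages of $k(x,u_i)$ and of $k(x,v_j)$. Rescaling (1), the debiased loss [4, Eq. (8)] with $\tau\in[0,1)$ is

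$$
L^N_\tau(f)=\mathbb E\log\Big(1+\frac{Ng}{k(x,x^+)}\Big),\qquad g=\max\Big\{\frac{\hat k_u-\tau\hat k_v}{1-\tau},\,b\Big\}. \tag{3}
$$

The standard loss is $L^N_0$. The ideal loss $L^N_{\rm Unbiased}$ is the standard loss with negatives drawn from the classes other than $h(x)$.

With class means $\mu_c=\mathbb E_{p_c}f$, define the misalignment and the within-class variance by

$$
\mathcal A(f)=\mathbb E[1-s(x,x^+)],\qquad V(f)=\mathbb E\|f(x)-\mu_{h(x)}\|^2 .
$$

Applying (2) to each coordinate gives $\mathcal A\ge\gamma V$. We call $f$ *collapsed* if $V(f)=0$.

### 3.1 Sampling Bias

Let $f^\star$ send the classes to the vertices of a regular simplex. Its similarity $s^\star$ equals $1$ within classes and $-1/(K-1)$ across classes. We measure the distance to $f^\star$ by

$$
\Delta(f)=\mathbb E_{x,u\sim p}\big(s(x,u)-s^\star(x,u)\big)^2 .
$$

The loss $L_\tau$ is *consistent* on a distribution if every encoder that does at least as well as $f^\star$ is eventually close to it:

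$$
\sup\{\Delta(f): L_\tau^N(f)\le L_\tau^N(f^\star)\}\to0\quad\text{as }N\to\infty \text{ with } M \text{ fixed}.
$$

Wherever we prove inconsistency, we show that near-minimizers stay a fixed distance away from $f^\star$. Set

$$
\kappa=e^{-\beta K/(K-1)},\qquad \sigma_\star=\frac{1+(K-1)\kappa}{K},\qquad \gamma_0=\frac{1-\kappa}{1+(K-1)\kappa}.
$$

Under $f^\star$, the kernel $k$ equals $\kappa$ across classes, and $\mathbb E_uk(x,u)=\sigma_\star$ for every $x$.

**Lemma 1.** *For every $N$, the minimizers of $L^N_{\rm Unbiased}$ are the encoders with $\Delta(f)=0$. The standard loss is consistent if and only if $\gamma\ge\gamma_0$.*

At low temperature $\gamma_0$ is close to $1$, so the standard loss needs augmentations that mix almost as well as true positives. Raising $t$ lowers $\gamma_0$, but no temperature works for all gaps.

## 4 Overcorrected Contrastive Loss

We first rewrite (3) without reference to the mixture decomposition behind it. Define the *capacity* $\sigma$ and the *overflow penalty* $\Pi$ by

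$$
\sigma=\tau+(1-\tau)b,\qquad \Pi(f)=\mathbb E\,\psi(\hat k_u-\sigma),
$$

where $\psi(z)=\log(1+\omega z_+)$, $z_+=\max\{z,0\}$ and $\omega=\frac{N}{(1-\tau)(1+Nb)}$.

**Lemma 2.** *For any positive distribution, label-preserving or not, and any $f$,*

$$
\frac{Nb}{1+Nb}\,\beta\mathcal A(f)\ \le\ L_\tau^N(f)-\log(1+Nb)-\Pi(f)\ \le\ (1+\tau\omega)\,\beta\mathcal A(f).
$$

So the loss rewards alignment and penalizes the kernel density around the anchor only where it exceeds $\sigma$. The density $\sigma_\star$ of the ideal encoder is within capacity exactly when $\tau$ is at least

$$
\tau_\star=\frac{\sigma_\star-b}{1-b}=\frac1K+\frac{K-1}{K}\cdot\frac{\kappa-b}{1-b}. \tag{4}
$$

For $K\ge3$ we have $\kappa>b$, so $\tau_\star>1/K$. The next result shows that this value is a sharp threshold.

**Theorem 3.** *Fix $K$, $t$ and $M$.*

*(a) If $\tau\ge\tau_\star$, the debiased loss is consistent on every distribution with $\gamma>0$.*

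*(b) If $\tau<\tau_\star$, it is inconsistent on every distribution with $\gamma<\gamma_0$, that is, wherever the standard loss is.*

Part (b) has a simple cause. While the floor is inactive, subtracting positives multiplies the first variation of the loss at $f^\star$ by $\sigma_\star/(\sigma_\star-\tau)$, which cannot change its sign.

For finite $N$, a batch occasionally contains enough false negatives to exceed the capacity. These batches push a class apart while the augmentations hold it together. For $\tau>\tau_\star$, the encoder $f^\star$ overflows when the fraction of false negatives exceeds $\theta=(\sigma-\kappa)/(1-\kappa)\in(1/K,1)$. Put

$$
I=\theta\log(K\theta)+(1-\theta)\log\frac{1-\theta}{1-1/K},\qquad \gamma_N=\frac{e^{-NI}}{\sqrt N}\quad(N\ge1).
$$

**Theorem 4.** *Let $\tau>\tau_\star$. There is a constant $C=C(K,t,\tau)$ with the following properties.*

*(a) If $\gamma\ge C\gamma_N$, then $L_\tau^N$ has a minimizer and every minimizer is exactly collapsed. Moreover, $L_\tau^N(f)\le L_\tau^N(f^\star)$ implies $\Delta(f)\le C/N$.*

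*(b) Let $N\ge C$. Suppose that each class can be cut into halves of equal mass so that a positive pair crosses the cut with probability at most $\gamma_N/C$. Then no collapsed encoder is even a local minimizer. Such distributions exist with every gap $\gamma\le\gamma_N/C$.*

Thus, as $\gamma\to0$, the number of negatives from which collapse is guaranteed on all distributions with gap $\gamma$ is

$$
\frac1I\Big(\log\frac1\gamma-\frac12\log\log\frac1\gamma\Big)+O(1). \tag{5}
$$

The constants do not depend on $M$ or $d$, so a single positive suffices.

The collapse in part (a) needs neither balance nor high dimension. Take arbitrary class probabilities and any $d\ge2$, and suppose that some collapsed encoder has $\mathbb E_uk(x,u)\le\sigma-\zeta$ for all $x$, with $\zeta>0$. Then every minimizer is collapsed once $\gamma\ge CNe^{-2\zeta^2N}$, where $C$ now also depends on the smallest class probability.

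## 5 Examples

Table 1 evaluates the thresholds. The first and last rows use the class counts and temperatures of the CIFAR10 and ImageNet-100 experiments in [4].

| $K$ | $t$ | $\gamma_0$ | $\tau_\star$ | $(\log 10)/I$ at $\tau=2/K$ |
|---|---|---|---|---|
| 10 | 0.5 | 0.451 | 0.183 | 1190 |
| 10 | 0.2 | 0.963 | 0.103 | 55 |
| 100 | 0.07 | 0.99995 | 0.0100005 | 590 |

Table 1: **Critical values, rounded.** By (5), the last column is the asymptotic number of extra negatives needed for a tenfold smaller gap.

The next two examples show that, below $\tau_\star$, debiasing can either hurt or help.

### 5.1 True Positives

The true prior can fail even in the model for which the loss was derived, where the standard loss is consistent.

**Proposition 5.** *Let $K\ge3$ and $\tau=1/K$. Let the classes be atomless, let $x^+$ be a true positive, and let $v_1,\dots,v_M$ be independent true positives. Put $\Lambda=\frac{1-e^{-\beta}}{(K-1)\kappa}$. The debiased loss is inconsistent if*

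$$
\Lambda-M\log(1+\Lambda/M)\ >\ 2\beta+\frac{\beta}{K-1}+e^{\beta/(K-1)}-1 .
$$

For every fixed $M$, the condition holds at all sufficiently low temperatures. For $K=100$ and $t=0.07$, it holds for all $M\le10^6$. By Theorem 3(a), overcorrection removes this failure too.

### 5.2 Local Augmentations

Let $\mathcal X=[K]\times\{\pm1\}^D$ carry the uniform distribution, and let an augmentation redraw one random sign. The gap is $1/D$. Write $\widetilde L_\tau=\lim_{N\to\infty}(L_\tau^N-\log N)$, and define

$$
H(r)=\tfrac1Ke^{\beta(r-1)}+\tfrac{K-1}Ke^{-\beta(1+r/(K-1))},\qquad r\in[0,1].
$$

This function increases strictly from $e^{-\beta}$ to $\sigma_\star$.

**Proposition 6.** *Let $d\ge K+D$ and let $f_D$ minimize $\widetilde L_\tau$. As $D\to\infty$, the average squared norm of the class means, $1-V(f_D)$, tends to $0$ if $\tau=0$. It tends to $H^{-1}(\sigma)$ if $1/(1+e^\beta)<\tau<\tau_\star$.*

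For $K=10$, $t=0.2$ and the true prior, the limit is about $0.99$. Here debiasing produces tight clusters without exact recovery, in qualitative agreement with the visualization in [4, Figure 5].

### 5.3 Discussion

**The Floor:** Our results concern loss (3), as in the pseudocode of [4]. Some experiments there clip at zero, or revert to the standard loss when the floor is reached. Those variants change the mechanism of Lemma 2 and are not covered.

**Scope:** We study population losses over unrestricted encoders and report no experiments. A positive gap requires augmentations to connect each class, which can fail in practice [15]. The constant in Theorem 4 grows exponentially with $1/t$, whereas the constant in Theorem 7 below is absolute. The true prior for CIFAR10 lies below $\tau_\star$, so Theorems 3 and 4 do not explain the gains observed with it.

## 6 Implications for Classification Tasks

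We now allow class probabilities $\rho_c$ that are not uniform, and let $\alpha=\mathbb P(h(x)\ne h(x^+))$. The gap is still defined by (2). Given one labeled example $z_c\sim p_c$ from each class, we predict with the linear classifier $\arg\max_c f(z_c)^\top f(x)$, breaking ties arbitrarily. Let $\operatorname{err}(f)$ be its error probability over $x$ and the labeled examples.

**Theorem 7.** *Let $\tau\le1/2$, $\gamma>0$ and $0<\delta\le1/6$. Suppose that*

$$
(\tfrac12+\delta)\sigma\le\rho_c\le(1-2\delta)\sigma\ \text{ for all }c,\qquad e^{-\beta}\le\delta\sigma,\qquad N\ge e^{2\beta}.
$$

*Then every $f$ with $L_\tau^N(f)\le\inf L_\tau^N+\varepsilon$ satisfies*

$$
\operatorname{err}(f)\le\frac{C}{\delta^2\gamma}\Big(\varepsilon+\beta M\alpha+\beta e^{-\delta^2\sigma N/2}\Big),
$$

*where $C$ is an absolute constant.*

The first hypothesis says that the capacity holds one class but not two. For $K\ge3$ it can be met whenever $\max_c\rho_c<2\min_c\rho_c$, and one may take $\beta$ of order $\log(K/\delta)$. Neither $\tau$ nor $t$ depends on $\gamma$ or $\alpha$. The lower limit $\sigma/2$ cannot be reduced: if two classes fit within $(1-2\delta)\sigma$ together, an encoder that merges them satisfies the near-optimality bound (12) in the proof.

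No temperature gives the standard loss such a guarantee.

**Proposition 8.** *Fix $K$, $t$ and $d$. Let the classes be balanced and atomless. Let $x^+=x$ with probability $1-\gamma$, and let $x^+$ be a true positive otherwise. There is $\varepsilon_0>0$ such that, whenever $\gamma\le\varepsilon_0$ and $N\ge1/\varepsilon_0$, every $f$ with $L_0^N(f)\le\inf L_0^N+\varepsilon_0$ satisfies*

$$
\operatorname{err}(f)\ge1-\frac1K-2K^{4/3}d^{-1/3}.
$$

This distribution has gap $\gamma$ and $\alpha=0$. In high dimension, the standard loss is therefore near chance on it with one label per class, although more labels may do better. On the same distribution, for $\gamma>0$, $\tau>\tau_\star$ and large $N$, Theorem 4(a) shows that every minimizer of the debiased loss has error zero.

## 7 Conclusion

The debiased contrastive loss can undo sampling bias with augmentations alone. It does so by acting as a capacity constraint, and this works for every positive gap exactly when the prior is at least $\tau_\star$. Above that value, the number of negatives needed grows only logarithmically as the augmentations weaken. Two directions remain open: (1) the behavior for restricted encoder families on finite data, and (2) a capacity that adapts to strongly unequal classes.

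## Broader Impact

An overestimated prior makes it almost free to merge small classes. This can erase distinctions between minority groups, and should be checked before overcorrection is used on unbalanced data.

## A Proofs of Theoretical Results

Except in Section A.8, constants $C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $K,t,\tau$. When $s$ or $k$ appears without arguments in an expectation, it is evaluated at independent $x,u\sim p$. We write $k^\star$ for the kernel of $f^\star$.

### A.1 Preliminaries

We have $\mathbb E[s\mid h(x)=h(u)]=1-V$, $\mathbb Es=\|\mathbb Ef\|^2$ and $\mathbb E_us^\star=0$. Since $k^\star=\kappa+(1-\kappa)\mathbf 1\{h(x)=h(u)\}$ and $(1-\kappa)/K=\gamma_0\sigma_\star$,

$$
\mathbb E[k^\star(s-s^\star)]=\kappa\|\mathbb Ef\|^2-\gamma_0\sigma_\star V. \tag{6}
$$

The function $s\mapsto e^{\beta(s-1)}$ has second derivative at least $\beta^2b$ on $[-1,1]$. Expanding around $s^\star$ and using (6) gives

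$$
\mathbb Ek\ \ge\ \sigma_\star-\beta V+\tfrac12\beta^2b\,\Delta. \tag{7}
$$

Let $\tilde g$ be $g$ with $\hat k_u$ replaced by $\mathbb E_uk(x,u)$, and write $k^+=k(x,x^+)$. The integrand of (3) equals $\log N-\log k^++\log(g+k^+/N)$. Since $g,\tilde g\ge b$ and $\mathbb E|\hat k_u-\mathbb E_uk|\le N^{-1/2}$,

$$
\widetilde L_\tau(f)=\beta\mathcal A(f)+\mathbb E\log\tilde g,\qquad \sup_f\big|L_\tau^N(f)-\log N-\widetilde L_\tau(f)\big|\lesssim N^{-1/2}. \tag{8}
$$

Because $\hat k_v\le1$, we have $\tilde g/b\ge1+(\mathbb E_uk-\sigma)_+$. The bound $\log(1+z)\ge z\log2$ on $[0,1]$ and Jensen's inequality yield

$$
\widetilde L_\tau(f)-\log b\ \ge\ \beta\gamma V+(\mathbb Ek-\sigma)_+\log 2. \tag{9}
$$

Finally, $\mathcal A\le2V\le2\sqrt{K\Delta}$ and $\mathbb E|k-k^\star|\le\beta\sqrt\Delta$, so $|\widetilde L_\tau(f)-\widetilde L_\tau(f^\star)|\lesssim\sqrt{\Delta(f)}$. Hence, to prove inconsistency, it suffices to find one $f$ with $\widetilde L_\tau(f)<\widetilde L_\tau(f^\star)$. By (8), near-minimizers of $L^N_\tau$ then have $\Delta$ bounded away from zero for all large $N$.

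### A.2 Proof of Lemma 1

For a true negative $x^-$, the identities above give

$$
\mathbb E\,s(x,x^-)=\frac{K\|\mathbb Ef\|^2-(1-V)}{K-1}\ge-\frac{1-V}{K-1}.
$$

Thus $\mathbb E[s(x,x^-)-s(x,x^+)]\ge-K/(K-1)$, and equality requires $V=0$. The function $\log(1+\sum_ie^{z_i})$ is increasing and strictly convex, so $L^N_{\rm Unbiased}(f)\ge\log(1+N\kappa)$. Equality holds exactly when $V=0$ and $s(x,x^-)=-1/(K-1)$ almost surely.

For the standard loss, fix $x$ and set

$$
\Phi(\lambda)=\log\mathbb E_u\,e^{\beta(s^\star+\lambda(s-s^\star)-1)},\qquad \lambda\in[0,1].
$$

Then $\Phi'(0)=\beta\,\mathbb E_u[k^\star(s-s^\star)]/\sigma_\star$. Also $\Phi''$ is $\beta^2$ times the variance of $s-s^\star$ under a measure whose density with respect to $p$ is at least $b$. Hence $\Phi''\ge\beta^2b\operatorname{Var}_u(s-s^\star)$. By (6),

$$
\widetilde L_0(f)-\widetilde L_0(f^\star)\ge\beta(\gamma-\gamma_0)V+\frac{\beta\kappa}{\sigma_\star}\|\mathbb Ef\|^2+\frac{\beta^2b}2\,\mathbb E_x\operatorname{Var}_u(s-s^\star).
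$$

Since $\mathbb E_u(s-s^\star)=f(x)^\top\mathbb Ef$, we have $\Delta\le\mathbb E_x\operatorname{Var}_u(s-s^\star)+\|\mathbb Ef\|^2$. For $\gamma\ge\gamma_0$ the right side is therefore $\gtrsim\Delta$, and (8) gives consistency. The converse is the case $\tau=0$ of Theorem 3(b), whose proof does not use this lemma. $\square$

### A.3 Proof of Lemma 2

Let $Y=\hat k_u-\sigma$ and $Z=Y+\tau(1-\hat k_v)\ge Y$. Then $g=b+Z_+/(1-\tau)$, and the integrand of (3) is

$$
\ell=\log\Big(1+\frac{Nb}{k^+}\Big)+\log\Big(1+\frac{NZ_+}{(1-\tau)(k^++Nb)}\Big).
$$

The second term is at least $\psi(Y)$. The first is convex in $y=-\log k^+=\beta(1-s(x,x^+))$, so it is at least $\log(1+Nb)+\frac{Nb}{1+Nb}y$. Taking expectations gives the lower bound.

For the upper bound, $k^+\le1$ gives $\ell\le y+\log(1+Ng)=y+\log(1+Nb)+\psi(Z)$. It remains to note that $\psi(Z)\le\psi(Y)+\omega\tau(1-\hat k_v)$ and $\mathbb E(1-\hat k_v)\le\beta\mathcal A$. $\square$

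### A.4 Proof of Theorem 3

(a) For $\tau>\tau_\star$ the claim follows from Theorem 4(a), proved below, since $\gamma_N\to0$. For $\tau=\tau_\star$ we have $\widetilde L_\tau(f^\star)=\log b$. If $L_\tau^N(f)\le L_\tau^N(f^\star)$, then (8) and (9) give $\gamma V\lesssim N^{-1/2}$ and $\mathbb Ek-\sigma_\star\lesssim N^{-1/2}$. By (7), $\Delta(f)\to0$ uniformly over such $f$.

(b) Since $\gamma<\gamma_0$, there is a bounded $\phi$ with mean zero on each class such that $\mathbb E\phi^2=1$ and $\gamma':=1-\mathbb E\phi(x)\phi(x^+)<\gamma_0$. Choose a unit vector $w$ orthogonal to the simplex and set

$$
f_\epsilon=\sqrt{1-\epsilon\phi^2}\,f^\star+\sqrt\epsilon\,\phi\,w .
$$

Its similarity is $s^\star+\epsilon\xi+O(\epsilon^2)$ uniformly, where

$$
\xi(x,y)=\phi(x)\phi(y)-\tfrac12s^\star(x,y)\big(\phi(x)^2+\phi(y)^2\big).
$$

We have $\mathbb E\xi(x,x^+)=-\gamma'$ and $\mathbb E[k^\star\xi]=-(1-\kappa)/K=-\gamma_0\sigma_\star$. At $\epsilon=0$ the estimator is $(\sigma_\star-\tau)/(1-\tau)>b$, so the floor is inactive for small $\epsilon$. Therefore

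$$
\frac{d}{d\epsilon}\widetilde L_\tau(f_\epsilon)\Big|_{\epsilon=0}=\beta\gamma'+\beta\,\frac{\tau\gamma'-\gamma_0\sigma_\star}{\sigma_\star-\tau}=\frac{\beta\sigma_\star}{\sigma_\star-\tau}(\gamma'-\gamma_0)<0.\qquad\square
$$

### A.5 Proof of Theorem 4

The proof uses three lemmas. The first controls the overflow $Y=\hat k_u-\sigma$ of a collapsed encoder near the kink of $\psi$.

**Lemma A.1.** *For every collapsed encoder,*

$$
\mathbb EY_+\ge\frac{1-\sigma}{KN}\,\mathbb P(Y\ge0),\qquad \mathbb P(Y>0)\ge\frac{1-\sigma}K\,\mathbb P(Y=0).
$$

The second takes the place of Jensen's inequality. It says that spreading the classes can reduce the penalty only *in proportion to the penalty itself*. Given $f$, let $\bar f$ send class $c$ to $w_c=\mu_c/\|\mu_c\|$, or to any unit vector if $\mu_c=0$.

**Lemma A.2.** *For every $f$, we have $\Pi(f)\ge\big(1-CN\,V(f)\big)\,\Pi(\bar f)$.*

The third compares collapsed encoders with the simplex.

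**Lemma A.3.** *We have $\Pi(f^\star)\lesssim\gamma_N/N$. Every collapsed $f$ satisfies $\mathbb P(Y>0)\gtrsim\gamma_N$ and $\Pi(f)\gtrsim\gamma_N\Delta(f)$.*

We first deduce the theorem and then prove the lemmas. Throughout, $1/2\le\omega\le1/((1-\tau)b)$, so $\psi(z)\asymp z_+$ for $z\le1$.

*Proof of Theorem 4(a).* Write $\mathcal E(f)=L_\tau^N(f)-\log(1+Nb)$. By Lemma 2,

$$
\mathcal E(f)\ge\gamma V(f)/C+\Pi(f), \tag{10}
$$

and $\mathcal E=\Pi$ on collapsed encoders. By compactness, $\Pi$ attains a minimum $\Pi_{\min}$ over collapsed encoders. Lemma A.2 gives $\Pi(f)\ge(1-CNV)\Pi_{\min}$, a bound that is trivial when the factor is negative. Hence

$$
\mathcal E(f)\ge\Pi_{\min}+\big(\gamma/C-CN\,\Pi_{\min}\big)V(f). \tag{11}
$$

By Lemma A.3, $N\Pi_{\min}\lesssim\gamma_N$. If $\gamma\ge C_1\gamma_N$ with $C_1$ large, the coefficient of $V(f)$ is positive. The minimum of $\mathcal E$ is then $\Pi_{\min}$, and only collapsed encoders attain it.

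Now suppose that $\mathcal E(f)\le\mathcal E(f^\star)$. Then (10) gives $\Pi(f)\lesssim\gamma_N/N$ and $V(f)\lesssim1/(C_1N)$. For $C_1$ large, Lemma A.2 yields $\Pi(\bar f)\le2\Pi(f)$, so $\Delta(\bar f)\lesssim1/N$ by Lemma A.3. The proof of Lemma A.2 shows that the similarity $\bar s$ of $\bar f$ satisfies $\mathbb E(s-\bar s)^2\le8KV$. Therefore $\Delta(f)\le2\Delta(\bar f)+16KV\lesssim1/N$. $\square$

For the extension stated after (5), the proofs of Lemmas A.1 and A.2 hold in any dimension with $K$ replaced by $1/\min_c\rho_c$. So (11) holds as well, and Hoeffding's inequality gives $\Pi_{\min}\le\omega e^{-2\zeta^2N}$.

*Proof of Theorem 4(b).* Let $\phi=\pm1$ indicate the halves, and put $\gamma'=2\,\mathbb P(\phi(x)\ne\phi(x^+))$. Let $f$ be collapsed. Since $d\ge K+1$, there is a unit vector $w$ orthogonal to its range. The encoder $f_\epsilon=\sqrt{1-\epsilon}\,f+\sqrt\epsilon\,\phi\,w$ has similarity $(1-\epsilon)s(x,y)+\epsilon\phi(x)\phi(y)$, so $\mathcal A(f_\epsilon)=\epsilon\gamma'$.

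Write $s_i=s(x,u_i)$ and $k_i=k(x,u_i)$ for the values under $f$. The derivative of $Y$ at $\epsilon=0$ is $\beta(T-R)$, where

$$
T=\frac1N\sum_ik_i\,\phi(x)\phi(u_i),\qquad R=\frac1N\sum_ik_is_i .
$$

Given the labels, $Y$ and $R$ are fixed, while $T$ has mean zero and second moment at most $1/N$.

We have $k_is_i=k_i(1+\beta^{-1}\log k_i)$. This function of $k_i$ is convex, and it is positive and increasing beyond $e^{-\beta}$. Also $\sigma>\sigma_\star\ge e^{-\beta}$ by Jensen's inequality. Hence, on $\{Y\ge0\}$,

$$
R\ge R_0:=\sigma(1+\beta^{-1}\log\sigma)>0 .
$$

By dominated convergence, the right derivative of $\Pi(f_\epsilon)$ at zero is

$$
\begin{aligned}
&\beta\,\mathbb E\big[\psi'(Y)(T-R);\,Y>0\big]+\beta\omega\,\mathbb E\big[(T-R)_+;\,Y=0\big]\\
&\qquad\le-\frac{\beta\omega R_0}{1+\omega}\,\mathbb P(Y>0)+\frac{\beta\omega}{\sqrt N}\,\mathbb P(Y=0).
\end{aligned}
$$

By Lemmas A.1 and A.3, this is at most $-\gamma_N/C$ once $N$ exceeds a constant. The upper bound in Lemma 2 now gives

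$$
L_\tau^N(f_\epsilon)-L_\tau^N(f)\le\epsilon\,(C\gamma'-\gamma_N/C)+o(\epsilon).
$$

This is negative for small $\epsilon$ when $\gamma'$ is a sufficiently small multiple of $\gamma_N$.

For the last claim, draw $x^+$ from the half containing $x$ with probability $1-\gamma$, and from the whole class otherwise. This distribution has gap $\gamma$ and crossing probability $\gamma/2$. $\square$

It remains to prove the three lemmas.

*Proof of Lemma A.1.* Let $k_1=k(x,u_1)$ and $Y'=Y+(1-k_1)/N$, which does not depend on $u_1$. Given $x,u_2,\dots,u_N$, the point $u_1$ lies in the class of $x$ with probability $1/K$, and then $Y=Y'$. Hence $\mathbb EF(Y)\ge\mathbb EF(Y')/K$ for every $F\ge0$.

By exchangeability, $\mathbb E[k_1\mid Y]=Y+\sigma$. On $\{Y\ge0\}$ it follows that

$$
\mathbb E[Y'\mid Y]=\Big(1-\frac1N\Big)Y+\frac{1-\sigma}N\ge\frac{1-\sigma}N .
$$

Taking $F(z)=z_+$ proves the first inequality. On $\{Y=0\}$ we have $\mathbb P(Y'>0\mid Y)\ge\mathbb E[1-k_1\mid Y]=1-\sigma$. Taking $F(z)=\mathbf 1\{z>0\}$ proves the second. $\square$

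*Proof of Lemma A.2.* Each class satisfies $1-\|\mu_c\|^2\le KV$, so

$$
\mathbb E_{p_c}\|f-w_c\|^2=2(1-\|\mu_c\|)\le2KV .
$$

Condition on the labels $c,c_1,\dots,c_N$ of $x,u_1,\dots,u_N$. These points remain independent, and the quantities $\bar s_i,\bar Y$ belonging to $\bar f$ are now fixed. Since $\mathbb Es_i=\|\mu_c\|\|\mu_{c_i}\|\bar s_i$ and $|s_i-\bar s_i|\le\|f(x)-w_c\|+\|f(u_i)-w_{c_i}\|$,

$$
|\mathbb Es_i-\bar s_i|\le KV,\qquad \mathbb E(s_i-\bar s_i)^2\le8KV .
$$

The kernel is a convex, $\beta$-Lipschitz function of $s$. Therefore

$$
\mathbb E(Y-\bar Y)\ge-\beta KV,\qquad\mathbb E(Y-\bar Y)^2\le8\beta^2KV .
$$

The function $\psi(z)+\omega^2z^2/2$ is convex on $\mathbb R$. So if $\bar Y>0$,

$$
\psi(Y)\ge\psi(\bar Y)+\psi'(\bar Y)(Y-\bar Y)-\tfrac12\omega^2(Y-\bar Y)^2,\qquad 0<\psi'(\bar Y)\le\omega .
$$

If $\bar Y\le0$, then $\psi(Y)\ge0=\psi(\bar Y)$. Taking expectations, including over the labels,

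$$
\Pi(f)\ge\Pi(\bar f)-CV\,\mathbb P(\bar Y>0).
$$

Lemma A.1 gives $\mathbb P(\bar Y>0)\lesssim N\,\Pi(\bar f)$, which completes the proof. $\square$

*Proof of Lemma A.3.* Let $B\sim\mathrm{Bin}(N,1/K)$ count the false negatives, and put $j_0=\lfloor N\theta\rfloor+1$. Stirling's formula gives $\mathbb P(B=j_0)\asymp\gamma_N$. For $j_0\le j\le N$,

$$
\frac{\mathbb P(B=j+1)}{\mathbb P(B=j)}\le\frac{1-\theta}{\theta(K-1)}<1 .
$$

Hence $\mathbb P(B>N\theta)\asymp\gamma_N$ and $\mathbb E(B-N\theta)_+\lesssim\gamma_N$. Under $f^\star$ we have $Y=(1-\kappa)(B/N-\theta)$, which proves the first claim.

Let $f$ be collapsed. By (7), there is a class $c$ whose average kernel value against the other classes is $\kappa+\eta$, where $\eta\gtrsim\Delta(f)$ and $0\le\eta\le1-\kappa$. Condition on $h(x)=c$ and on which negatives are false. The remaining kernel values are independent and uniform on a list of $K-1$ numbers. Their centered sum $S$ therefore satisfies $\mathbb ES^4\le(K+2)(\mathbb ES^2)^2$. If $S$ is not identically zero, the inequalities of Hölder and Cauchy–Schwarz give

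$$
\frac{(\mathbb ES^2)^3}{\mathbb ES^4}\le(\mathbb E|S|)^2=4(\mathbb ES_+)^2\le4\,\mathbb ES^2\,\mathbb P(S>0).
$$

In all cases, $\mathbb P(S\ge0)\ge1/(4K+8)$. Thus the event $\{h(x)=c,\ B>N\theta,\ S\ge0\}$ has probability $\gtrsim\gamma_N$. On this event,

$$
Y\ge(1-\kappa-\eta)(B/N-\theta)+\eta(1-\theta).
$$

The right side is positive and at least $\eta(1-\theta)$. Both remaining claims follow. $\square$

### A.6 Proof of Proposition 5

Modify $f^\star$ by sending an $\eta$ fraction of each class to one unit vector orthogonal to the simplex. Then $\mathcal A=2\eta(1-\eta)$. At $\eta=0$ we have $\tilde g=\kappa>b$. For small $\eta$, an unmoved anchor with $j$ moved points among $v_1,\dots,v_M$ has

$$
\tilde g/\kappa=1+j\Lambda/M-\eta\Lambda',\qquad \Lambda'=\frac{\sigma_\star-e^{-\beta}}{(1-\tau)\kappa}=\Lambda+1-e^{\beta/(K-1)} .
$$

A moved anchor with $j=0$ has $\tilde g/\kappa=e^{\beta/(K-1)}+O(\eta)$. The cases with two or more moved points have probability $O(\eta^2)$ and bounded loss. Hence

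$$
\frac d{d\eta}\widetilde L_\tau\Big|_{\eta=0}=2\beta+\frac\beta{K-1}-\Lambda'+M\log(1+\Lambda/M),
$$

which is negative under the stated condition. $\square$

### A.7 Proof of Proposition 6

For any $f$, put $r=1-V(f)$ and $k_r=e^{\beta(rs^\star-1)}$, so that $\mathbb E_uk_r=H(r)$. Jensen's inequality under the density $k_r/H(r)$ gives

$$
\mathbb E_x\log\mathbb E_uk\ \ge\ \log H(r)+\frac{\beta\,\mathbb E[k_r(s-rs^\star)]}{H(r)}\ \ge\ \log H(r).
$$

The last step holds because $s-rs^\star$ has mean zero over same-class pairs and nonnegative mean over the other pairs. In particular, $\mathbb Ek\ge H(1-V)$ and $\widetilde L_0(f)\ge\log H(1-V)$.

For $a\in[0,1]$, consider the encoder $(c,z)\mapsto\big(\sqrt a\,f^\star,\sqrt{(1-a)/D}\,z\big)$, a variant of the geometry in [11]. It satisfies

$$
\mathcal A=\frac{1-a}D,\qquad 1-\hat k_v\le\frac{2\beta}D,\qquad \mathbb E_uk=H(a)\cosh\Big(\frac{\beta(1-a)}D\Big)^D\to H(a).
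$$

If $\tau=0$, comparison with $a=0$ gives $H(1-V(f_D))\le H(0)+o(1)$, so $1-V(f_D)\to0$.

Otherwise $e^{-\beta}<\sigma<\sigma_\star$. Fix $a<H^{-1}(\sigma)$. For large $D$, the floor is always active for the encoder above, and its loss is $\log b+\beta(1-a)/D$. By (9), $1-V(f_D)\ge a$ and $H(1-V(f_D))\le\sigma+O(1/D)$. Letting $a\uparrow H^{-1}(\sigma)$ finishes the proof. $\square$

### A.8 Proof of Theorem 7

We first bound the optimal loss, and then show that a small loss forces tight, separated classes. As before, $\mathcal E=L_\tau^N-\log(1+Nb)$.

Send the classes to orthonormal vectors. Then $\mathbb E_uk\le\max_c\rho_c+e^{-\beta}\le(1-\delta)\sigma$, and the Chernoff bound gives $\mathbb P(\hat k_u>\sigma)\le e^{-\delta^2\sigma N/2}$. The integrand of $\mathcal E$ vanishes unless this event occurs or some positive changes class. It never exceeds $\log(2/b^2)\le5\beta$, because $g\le2$ and $k^+\ge b$. This encoder therefore satisfies

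$$
\mathcal E\le5\beta\big((M+1)\alpha+e^{-\delta^2\sigma N/2}\big). \tag{12}
$$

It suffices to prove $\operatorname{err}(f)\le C\mathcal E(f)/(\delta^2\gamma)$ for every $f$. Since $Nb\ge1$, Lemma 2 gives $\mathcal E(f)\ge\frac12\beta\gamma V+\Pi(f)$, and $\omega\ge1/(2b)$.

Put $r^2=\delta/(128\beta)$. The *core* of class $c$ consists of its points with $\|f(x)-\mu_c\|\le r$. By Markov's inequality, the total mass outside the cores is

$$
\eta\le V/r^2\le256\,\mathcal E(f)/(\delta\gamma).
$$

Call a class *loose* if more than a $\delta/4$ fraction of it lies outside its core. Loose classes have total mass at most $4\eta/\delta$.

Call a class *crowded* if it is not loose and its mean is within $6r$ of the mean of another class that is not loose. Let $x$ be in the core of a crowded class. Both cores are embedded within $8r$ of $f(x)$, where $k\ge e^{-32\beta r^2}\ge1-\delta/4$. Hence

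$$
m:=\mathbb E_uk(x,u)\ge(1+2\delta)(1-\delta/4)^2\sigma\ge(1+\delta)\sigma .
$$

Given $x$, the variance of $\hat k_u$ is at most $m/N$, and $Nm\delta^2\ge1$. By Cantelli's inequality, with probability at least $1/10$,

$$
\hat k_u\ge(1-\delta/3)\,m\ge(1+\delta/2)\,\sigma .
$$

In that case $\psi(\hat k_u-\sigma)\ge\log2$, since $\omega\delta\sigma/2\ge1/(4\delta\sigma)\ge1$. Crowded classes therefore have total mass at most $16\,\Pi(f)$.

Call the remaining classes *good*. Their means are more than $6r$ apart. A class is *reliable* if it is good and its labeled example lies in its core. The expected mass of unreliable classes is at most

$$
U=4\eta/\delta+16\,\Pi(f)+\eta .
$$

A point in the core of a reliable class $c$ is embedded within $2r$ of $f(z_c)$. It can be misclassified only if some other $f(z_{c'})$ lies within $3r$ of $\mu_c$. Such a class $c'$ is unreliable, and $f(z_{c'})$ is within $3r$ of at most one good mean. Since $\rho_c\le2\rho_{c'}$, the reliable classes affected in this way have expected mass at most $2U$. Using $\gamma\le2$, we conclude that

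$$
\operatorname{err}(f)\le\eta+3U\le\frac{C\,\mathcal E(f)}{\delta^2\gamma}.\qquad\square
$$

### A.9 Proof of Proposition 8

For a Borel probability measure $\nu$ on the sphere, let

$$
J(\nu)=\int\log\Big(\int e^{\beta(y^\top z-1)}\,d\nu(z)\Big)d\nu(y).
$$

This functional is weakly continuous. Wang and Isola [17, Theorem 1 and its proof] show that its unique minimizer is the uniform measure $\lambda$. On our distribution, $\widetilde L_0(f)=\beta\gamma V(f)+J(\nu)$, where $\nu$ is the law of $f(x)$. Since $p$ is atomless, some encoder has $\nu=\lambda$.

If the claim fails, there are counterexamples $f_n$ with $\varepsilon_0\to0$. By (8), their laws converge weakly to $\lambda$. Along a subsequence, the law of each class converges to a measure $\nu_c$. These measures average to $\lambda$, so each has a density $q_c\le K$. Ties have probability zero in the limit, so the accuracy of $f_n$ converges to the accuracy under the $\nu_c$. We bound the latter by showing, in the spirit of [5], that all classes have nearly the same projections in most directions.

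Let $F_c(y,a)=\nu_c\{z:y^\top z\le a\}$, and let $F(a)$ be the same quantity for $\lambda$. The operator on $L^2(\lambda)$ with kernel $\mathbf 1\{y^\top z\le a\}$ has Hilbert–Schmidt norm at most $1$. It acts as a scalar on each space of spherical harmonics of positive degree, and each such space has dimension at least $d$. These scalars are thus at most $d^{-1/2}$ in absolute value, and

$$
\mathbb E_{y\sim\lambda}\big(F_c(y,a)-F(a)\big)^2\le\|q_c-1\|_2^2/d\le K/d .
$$

Put $D_c(y)=\sup_a|F_c(y,a)-F(a)|$. Since $F_c(y,\cdot)$ is monotone and $F$ is continuous, $D_c^3/3\le\int(F_c-F)^2\,dF$. Therefore $\mathbb E_\lambda D_c\le(3K/d)^{1/3}$.

A point of class $c$ embedded at $y$ is classified correctly with probability

$$
\int\prod_{c'\ne c}F_{c'}\,dF_c\ \le\ \int F^{K-1}dF_c+\sum_{c'\ne c}D_{c'}(y)\ \le\ \frac1K+\sum_{c'=1}^KD_{c'}(y),
$$

where the last step is integration by parts. Averaging over $c$ and $y$, the limiting accuracy is at most $1/K+K(3K/d)^{1/3}$. Since $3^{1/3}<2$, this contradicts the choice of $f_n$. $\square$
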